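# Quickest Change Detection From 1-Bit Measurements in Any Dimension: The Exact First-Order Delay for Gaussian Mean Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**—A standard Gaussian stream in $\mathbb R^d$ acquires an unknown mean at an unknown time. Each sample is seen only through an adaptively chosen quantizer with a fixed number of levels. The size $\rho$ of the shift is bounded and is known up to a constant factor. We determine the minimax detection delay over all measurable quantizers, including its leading constant, whenever the average run length $\gamma$ satisfies $L=\log(\gamma\rho^2/d)\to\infty$. The dimension may grow at any rate compatible with this condition. The delay has order $(L+d\sqrt L)/\rho^2$, and the benchmark for a known shift is attainable if and only if $d=o(\sqrt L)$. For one bit, the delay is asymptotic to $\pi(L+d\sqrt{2L})/\rho^2$ when $\rho\to0$ or $d/\sqrt L\to\infty$. When $\rho$ is fixed and $d/\sqrt L$ has a finite positive limit, every 1-bit scheme that thresholds linear measurements is suboptimal at first order.

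## I. Introduction

A change detector watches a data stream and should raise an alarm soon after its distribution changes, but rarely before. If the mean time to a false alarm is $\gamma$, the best delay is asymptotically $\log\gamma$ divided by a Kullback-Leibler (KL) divergence [1], [2].

When each sample is reduced to one bit, this divergence depends on the quantizer, and the best quantizer depends on the unknown post-change law. For a scalar parameter, Xie and Cardone [3] showed that the threshold can be learned online with no first-order loss. They also observed that one threshold need not identify a vector parameter [3, Remark 2]. In that case a single bit has two jobs: it must supply evidence of the change, and it must reveal the direction in which later quantizers should look.

We solve this tradeoff, to first order, for Gaussian mean shifts of bounded size. The answer is the value of a deterministic control problem whose state is the alignment between the shift and the direction being monitored. The converse covers arbitrary measurable quantizers. This generality matters, because half-spaces turn out not to be optimal.

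Apart from [3], the closest work on change detection concerns controlled sensing. First-order optimality is proved in [4] for finite sets of parameters and actions, and later work treats multichannel and functional data [5], [6]. In distributed Gaussian mean testing with a fixed number of bits, order $d/\rho^2$ samples are necessary and sufficient for non-interactive public-coin protocols at constant error probability [7], [8]; see also [9]. Change detection needs exponentially small false alarm probabilities, and we show that feedback then changes the order of the answer. The term $d\sqrt L$ is analogous to the regret of linear bandits [10]. Learning trajectories for ridge bandits are bounded through differential equations in [11], for a prescribed link function and without sharp constants. To our knowledge, neither the order nor the constant of the delay found here was previously known.

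The paper is organized around three contributions.

1. Section II defines the delay formula and proves the lower bound (Theorem 1). Its main ingredient is a sharp bound on the alignment that any adaptive policy can reach (Lemma 4).
2. Section III gives a procedure that meets the false alarm constraint (Lemma 5) and attains the formula at every admissible shift (Theorem 2).
3. Section IV locates the critical dimension, evaluates the formula for one bit, and proves that thresholds are suboptimal at the critical dimension (Theorem 3).

## II. Problem Setup and Preliminaries

### A. Model

The vectors $X_t\in\mathbb R^d$ are independent, with
$$X_t\sim\mathcal N(0,I)\ \text{ for } t\le\kappa,\qquad X_t\sim\mathcal N(\theta,I)\ \text{ for } t>\kappa .$$
The change-point $\kappa$ and the shift $\theta\in\Theta_1=\{\theta:\rho_0\le|\theta|\le\Gamma\rho_0\}$ are unknown. Here $\Gamma\ge1$ is fixed and $0<\rho_0\le\Gamma$.

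The detector observes $B_t=Q_t(X_t)\in\{1,\dots,M\}$, where $M\ge2$ is fixed. The quantizer $Q_t$ is any Borel map, chosen measurably from the past symbols and from independent random seeds $\xi_1,\dots,\xi_t$. A procedure consists of such a policy and a stopping time $\mathsf T$ for the filtration $\mathscr F_t=\sigma(\xi_s,B_s:s\le t)$. We require the average run length (ARL) to satisfy $\mathsf E_\infty[\mathsf T]\ge\gamma$, and we use Lorden's delay
$$\mathrm{WADD}_\theta(\mathsf T)=\sup_{\kappa\ge0}\operatorname{ess\,sup}\mathsf E_\kappa^\theta[(\mathsf T-\kappa)^+\mid\mathscr F_\kappa].$$

Limits are taken along any sequence $(\gamma,d,\rho_0)$ such that
$$L:=\log(\gamma\rho_0^2/d)\to\infty .\tag{1}$$
For example, $L\sim\log\gamma$ if $\rho_0$ is fixed and $\log d=o(\log\gamma)$. Throughout, $\rho\in[\rho_0,\Gamma\rho_0]$.

Constants $C$ depend only on $M$ and $\Gamma$, and also on $\lambda$ wherever we assume $L\le\lambda d^2$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm op}$ for the Hilbert-Schmidt, trace and operator norms. The standard normal density and distribution function are $\phi$ and $\Phi$.

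### B. The Delay Formula

For a possibly randomized quantizer $Q$ on a Euclidean space, put $p_b(x)=\Pr(Q(x+Z)=b)$ with $Z$ standard Gaussian. Symbols with $p_b\equiv0$ are discarded. Define
$$\mathsf{KL}(Q,x)=\sum_b p_b(x)\log\frac{p_b(x)}{p_b(0)},\qquad \mathcal I(Q,x)=\sum_b\frac{\nabla p_b(x)\nabla p_b(x)^{\top}}{p_b(x)} .$$
Since $\nabla\log p_b=\mathsf E[Z\mid b]$, Jensen's inequality applied to $e^{v\cdot Z}$ gives the following bounds, as in [12]:
$$|\nabla\log p_b|^2\le2\log(1/p_b),\qquad \operatorname{tr}\mathcal I\le2\log M.\tag{2}$$

A *template* is a randomized quantizer on $\mathbb R\times\mathbb R^M$, with coordinates $x_0,\dots,x_M$. The coordinate $x_0$ stands for the monitored direction. For a template and $r\ge0$, write
$$\mathsf{KL}(Q,r)=\mathsf{KL}(Q,re_0),\qquad J(Q,r)=\sum_{i=1}^M\mathcal I_{ii}(Q,re_0).$$
At alignment $r$, these are the evidence per sample and the Fisher information about the other directions. For $0\le r\le R$ with $R>0$, let
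$$K(R)=\sup_Q\mathsf{KL}(Q,R),\qquad c(r,R)=\inf_{Q:\,J(Q,r)>0}\frac{1-\mathsf{KL}(Q,r)/K(R)}{J(Q,r)} .$$
Thus $c$ is the time lost per unit of Fisher information. For $M=2$, likelihood ratio quantizers attain $K$ [17], so $K$ is the optimized divergence of [3]. Finally, set
$$\Psi_\rho(r)=d^2\Big(\frac1{\rho^2-r^2}-\frac1{\rho^2}\Big),$$
$$\boxed{\ \mathsf V(\rho)=\inf_{0<R<\rho}\Big\{\frac{L}{K(R)}+\int_0^Rc(r,R)\,\mathrm d\Psi_\rho(r)\Big\}.\ }\tag{3}$$
We denote the expression in braces by $F(R)$, and drop the subscript of $\Psi$ when it is clear.

Templates represent all quantizers in the following sense.

**(R)** *For any quantizer $Q$, unit vector $a$ and $0\le r\le r'$, some template $Q'$ satisfies*
$$\mathsf{KL}(Q',r')=\mathsf{KL}(Q,ra),\qquad J(Q',r')\ge\operatorname{tr}\mathcal I(Q,ra)-a^\top\mathcal I(Q,ra)a .$$

To see this, append coordinates that $Q$ ignores. Take a unit vector $a'$ such that $r'a'$ projects onto $ra$, with $a'=a$ if $r'=r$. Choose $M$ orthonormal vectors in $a'^\perp$ whose span contains the projections of all $\nabla p_b(ra)$. Use $a'$ and these vectors as the axes of $Q'$, and treat the remaining coordinates as internal randomness.

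By (R), $K$ is nondecreasing and $c(r,R)$ is nonincreasing in $r$. The signs of $\lfloor\log_2M\rfloor$ coordinates show that $0\le c\le\pi/(2\lfloor\log_2M\rfloor)$.

Comparing the Gaussian measure of a square with that of the disc of equal area [21], and with that of the inscribed disc, gives
$$e^{-2z^2/\pi}\le4\Phi(z)\Phi(-z)\le e^{-z^2/2}.\tag{4}$$
A threshold at $r$ therefore gives $K(r)\ge r^2/4$, while data processing gives $K(r)\le r^2/2$. By (2), $c(r,R)\ge1/(4\log M)$ whenever $r^2\le K(R)$. Hence
$$F(R)\ge\frac L{K(R)}+\frac{d^2K(R)}{4\rho^4\log M}.\tag{5}$$
With $s=R^2/(\rho^2-R^2)$ we have $R^{-2}=(1+1/s)/\rho^2$ and $\Psi(R)=d^2s/\rho^2$. Optimizing the preceding bounds yields
$$\max\Big\{2L,\ d\sqrt{L/\log M}\Big\}\le\rho^2\mathsf V(\rho)\le4L+2d\sqrt{2\pi L/\lfloor\log_2M\rfloor}.\tag{6}$$

### C. Lower Bound

**Theorem 1** (Lower Bound). *Assume (1). Every sequence of procedures with $\mathsf E_\infty[\mathsf T]\ge\gamma$ satisfies*
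$$\sup_{|\theta|=\rho}\mathrm{WADD}_\theta(\mathsf T)\ge(1-o(1))\,\mathsf V(\rho).$$
*The same bound holds at every $\theta$ on this sphere outside a set of vanishing uniform measure.*

The proof uses four lemmas. Part (b) of the first says that a quantizer is sensitive to only a few directions, in the spirit of the low-dimensional approximations in [16].

**Lemma 1** (Regularity). *Let $Q$ be any quantizer in any dimension, and put $\omega_b=\sqrt{1+\log(1/p_b)}$.*

*(a) The function $\omega_b$ is 1-Lipschitz. For $1\le j\le3$, we have $\|\nabla^jp_b\|\le Cp_b\omega_b^j$ and $\|\nabla^j\log p_b\|\le C\omega_b^j$.*

*(b) There is a matrix $H\succeq0$ with $\operatorname{tr}H\le M$ such that, for $|v|_H^2=v^\top Hv$ and all $x,x+v$ of norm at most $\Gamma^2$,*
$$|\mathsf{KL}(Q,x+v)-\mathsf{KL}(Q,x)|\le C|v|_H(|x|_H+|v|_H),$$
$$\|\mathcal I(Q,x+v)-\mathcal I(Q,x)\|_1\le C|v|_H,\qquad \sum_bp_b(x)\log^2\frac{p_b(x)}{p_b(0)}\le C|x|_H^2 .$$

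*Proof.* We use two forms of Gaussian hypercontractivity [18]. A polynomial $P$ of degree $j$ satisfies $\|P\|_{L^q}\le(q-1)^{j/2}\|P\|_{L^2}$ for $q\ge2$. A function $f$ with Hermite components $f^{(j)}$ satisfies $\sum_j\alpha^j\|f^{(j)}\|_{L^2}^2\le\|f\|_{L^{1+\alpha}}^2$ for $0\le\alpha\le1$.

(a) The Lipschitz bound follows from (2). Write $p_b(x)=\mathsf Ef_b(x+Z)$ with $0\le f_b\le1$. For a unit tensor $T$, we have $\langle T,\nabla^jp_b(x)\rangle=\mathsf E[f_b(x+Z)P(Z)]$, where $P$ has degree $j$ and $\|P\|_{L^2}\le\sqrt{j!}$. Hölder's inequality with $q=1+\omega_b^2$ bounds this by $e\sqrt{j!}\,p_b\omega_b^j$. The chain rule gives the bounds for $\log p_b$.

(b) Let $q_b=p_b(0)$ and $T_{b,j}=\nabla^jp_b(0)$. The second form of hypercontractivity gives $\sum_j7^{-j}\|T_{b,j}\|^2/j!\le q_b^{7/4}$. Define
$$|v|_H^2=\sum_bq_b^{-7/4}\sum_{j\ge1}\frac{7^{-j}}{j!}\|T_{b,j}[v]\|^2,$$
where $T[v]$ contracts one index with $v$. Then $\operatorname{tr}H\le M$. Cauchy-Schwarz in the Taylor series of the entire function $p_b$ gives
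$$|\partial_vp_b(x)|+|\nabla\partial_vp_b(x)|\le Cq_b^{7/8}|v|_H .$$
Since $\omega_b$ is Lipschitz, $C^{-1}q_b^{5/4}\le p_b(x)\le Cq_b^{4/5}$. Therefore $|\log(p_b(x)/q_b)|\le Cq_b^{-3/8}|x|_H$, which proves the third inequality. The other two follow by integrating
$$|\partial_v\mathsf{KL}|=\Big|\sum_b\partial_vp_b\log\frac{p_b}{q_b}\Big|\le C|v|_H|x|_H,\qquad \|\partial_v\mathcal I\|_1\le C\sum_b\omega_b^2q_b^{7/8}|v|_H\le C|v|_H .\qquad\blacksquare$$

We often use that $p_b\omega_b^i$ is bounded for each fixed $i$. Part (b) also gives $K(\rho)-K(R)\le C\rho(\rho-R)$ for $R\le\rho$. Taking $R^2=\rho^2(1-d/\sqrt L)$ in (3), we obtain
$$1\le\frac{\mathsf V(\rho)}{L/K(\rho)}\le1+\frac{Cd}{\sqrt L}\qquad\text{if } d^2\le L/4.\tag{7}$$

**Lemma 2** (Length of a Schedule). *Let $\eta\in[0,1)$ and $\Delta\ge0$. Suppose that templates $Q_t$ and numbers $r_t\in[0,\rho)$, $t\le n$, satisfy*
$$\Psi(r_t)\le\Delta+\sum_{s<t}J(Q_s,r_s)\quad\text{for all }t,\qquad\sum_{t\le n}\mathsf{KL}(Q_t,r_t)\ge(1-\eta)L .$$
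*Then $n\ge(1-\eta)\mathsf V(\rho)-\pi\Delta/2$.*

*Proof.* Let $R=\max_tr_t$, $J_t=J(Q_t,r_t)$ and $x_t=\Delta+\sum_{s<t}J_s$. The function $\bar c(x)=c(\min\{R,\Psi^{-1}(x)\},R)$ is nonincreasing and at most $\pi/2$. By the definition of $c$,
$$1\ge\mathsf{KL}(Q_t,r_t)/K(R)+\bar c(x_t)J_t .$$
Sum over $t$. Since $x_{n+1}\ge\Psi(R)$,
$$\sum_t\bar c(x_t)J_t\ge\int_\Delta^{x_{n+1}}\bar c\ge\int_0^Rc(r,R)\,\mathrm d\Psi(r)-\pi\Delta/2 .\qquad\blacksquare$$

For the next two lemmas, assume $L\le\lambda d^2$ with $\lambda$ fixed, and let $n\asymp d\sqrt L/\rho^2$. The natural scale of the alignment is $r_*$, where $r_*^2=\rho_0^2\sqrt L/d$. We have
$$d\to\infty,\qquad n\rho^2/d\asymp\sqrt L,\qquad nr_*^2\asymp L,\qquad \rho_0/\sqrt d=o(r_*),\qquad r_*\le C\rho_0.\tag{8}$$
Draw $\theta$ uniformly from the sphere of radius $\rho$, and run a deterministic policy on $n$ samples from $\mathcal N(\theta,I)$. Let $y$ be the transcript, $\ell_y(x)$ its likelihood under mean $x$, and $G_t(x)=\sum_{s\le t}\mathcal I(Q_s,x)$. All estimates below are uniform over policies.

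Lemma 3 combines two known ideas: controlling an interactive test by the information it has gathered [13], and bounding that information by a logarithmic Sobolev inequality [14].

**Lemma 3** (Weakly Probed Directions). *If $A\succeq0$ is a function of $y$ with $\operatorname{tr}A\le Mn$ and $\|A\|_{\rm op}\le Mn/k$, then $\mathsf E[\theta^\top A\theta]\le C(\sqrt L+L/k)$.*

*Proof.* The uniform law on the unit sphere satisfies $\operatorname{Ent}(f^2)\le\frac2{d-1}\mathsf E|\nabla f|^2$ [19]. Rescale, take $f^2=\ell_y$, and sum over $y$. By (2), the mutual information satisfies
$$I(\theta;y)\le\frac{\rho^2}{2(d-1)}\mathsf E\operatorname{tr}G_n(\theta)\le C\sqrt L .$$
Let $\tau=dk/(4Mn\rho^2)$. For a fixed $A$, Jensen's inequality in the radial variable of a Gaussian gives
$$\mathsf Ee^{\tau\theta^\top A\theta}\le\det(I-2\tau\rho^2A/d)^{-1/2}\le e^{2\tau Mn\rho^2/d}.$$
The Donsker-Varadhan inequality now gives $\mathsf E[\theta^\top A\theta]\le I(\theta;y)/\tau+2Mn\rho^2/d$. Apply (8). $\blacksquare$

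The next lemma supplies the sharp constant. It shows that alignment with a subspace must be paid for with Fisher information collected *outside* that subspace, even when the subspace is selected after seeing the data.

**Lemma 4** (Alignment Bound). *Fix $k$ and $\eta\in(0,1)$, and let $t\le n$. Let $\Pi$ be an orthogonal projection of rank at most $k$, determined by $B_1,\dots,B_t$. Then*
$$\Pr\Big(\Psi(|\Pi\theta|)>\operatorname{tr}[(I-\Pi)G_t(\theta)]+\eta n\Big)\to0 .$$

*Proof.* Truncate the transcript at $t$ and write $G=G_t$.

*Step 1. Reduction to one direction.* It suffices to prove, for every $\eta$ and every unit vector $v=v(y)$, that
$$\mathcal E=\{v\cdot\theta>0,\ \Psi(v\cdot\theta)>\operatorname{tr}[(I-\Pi)G(\theta)]+\eta n\}$$
has vanishing probability. Indeed, a net of bounded size in the range of $\Pi$ contains a $v$ with $v\cdot\theta\ge(1-\epsilon)|\Pi\theta|$. Moreover, $\Psi(r)\le Cn$ keeps $r/\rho$ away from 1, because $n\rho^2\le Cd^2$. For small $\epsilon$ it therefore implies $\Psi(r/(1-\epsilon))\le\Psi(r)+C\epsilon n$.

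Let $\mu=\delta n$ with $\delta>0$ fixed, and put $D(x)=\mu\log\det(I+G(x)/\mu)$. The eigenvalues of $G$ beyond the $k$ largest sum to at most $\operatorname{tr}[(I-\Pi)G]$. Thus
$$D(\theta)\le\operatorname{tr}[(I-\Pi)G(\theta)]+k\delta n\log(1+2\delta^{-1}\log M).$$
For small $\delta$ the last term is at most $\eta n/2$. Also $0\le D\le2n\log M$. Hence $\mathcal E$ is covered by at most $C/\eta$ events
$$\mathcal E_z=\{v\cdot\theta>0,\ \Psi(v\cdot\theta)\ge z,\ D(\theta)\le z-\eta n/4\},$$
where $z\le Cn$ is a positive multiple of $\eta n/4$. Implied constants in Steps 2–4 may depend on $\delta$ and $\eta$.

*Step 2. Local expansion.* Let $\mathcal G$ be the event that
$$\|\nabla^2\log\ell_y(\theta)+G(\theta)\|\le n^{3/4}\quad\text{and}\quad\sum_{s\le t}\omega_{s,B_s}(\theta)^3\le n^{5/4},$$
where the index $s$ refers to $Q_s$. By Lemma 1(a), the first matrix is a martingale with second moment $O(n)$, and the sum has mean $O(n)$. So $\Pr(\mathcal G)\to1$.

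On $\mathcal G$, consider any $x$ on the sphere with $h=\theta-x=O(n^{-1/2})$. The bound on third derivatives shows that the Hessian of $\log\ell_y$ is $-G(\theta)+O(n^{3/4})$ between $x$ and $\theta$. Lemma 1(b) gives $\|G(x)-G(\theta)\|_1=O(n^{1/2})$. Consequently $D(x)=D(\theta)+o(n)$ and
$$\log\frac{\ell_y(\theta)}{\ell_y(x)}=h\cdot\nabla\log\ell_y(x)-\tfrac12h^\top G(x)h+o(1).\tag{9}$$

*Step 3. A mixture martingale.* We use the method of mixtures [15]. Put $g_{s,b}=\nabla\log p_{s,b}(x)$ and $\chi_s(\zeta)=\log\sum_bp_{s,b}(x)e^{\zeta\cdot g_{s,b}}$. Define
$$\mathcal Z(y,x)=\mathsf E_{\zeta\sim\mathcal N(0,I/\mu)}\exp\Big(\zeta\cdot\nabla\log\ell_y(x)-\sum_{s\le t}\chi_s(\zeta)\Big).$$
Then $\sum_y\ell_y(x)\mathcal Z(y,x)=1$ for every $x$.

Let $\nu=\mathcal N(h,\Sigma)$ with $\Sigma=(\mu I+G(x))^{-1}$. Using $\log u\le u-1$,
$$\mathsf E_\nu\chi_s\le\sum_bp_{s,b}\,e^{h\cdot g_{s,b}+g_{s,b}^\top\Sigma g_{s,b}/2}-1=\tfrac12h^\top\mathcal I(Q_s,x)h+\tfrac12\operatorname{tr}[\Sigma\,\mathcal I(Q_s,x)]+O(n^{-3/2}).$$
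The remainder is uniform, because by (2) the exponent is $O(n^{-1/2}\omega_{s,b}^2)$. The divergence of $\nu$ from $\mathcal N(0,I/\mu)$ is $\frac12(\mu|h|^2+\mu\operatorname{tr}\Sigma-d+D(x)/\mu)$, and $\mu\operatorname{tr}\Sigma+\operatorname{tr}[\Sigma G(x)]=d$. Changing measure to $\nu$ and applying Jensen's inequality gives
$$\log\mathcal Z(y,x)\ge h\cdot\nabla\log\ell_y(x)-\tfrac12h^\top G(x)h-\frac{\mu|h|^2}2-\frac{D(x)}{2\mu}-o(1).$$
Together with (9), this shows that on $\mathcal G$,
$$\ell_y(\theta)\le\ell_y(x)\mathcal Z(y,x)\exp\Big(\frac{\mu|h|^2}2+\frac{D(\theta)}{2\mu}+o(1)\Big).\tag{10}$$

*Step 4. Moving toward the equator.* For fixed $y$, define the latitude $\alpha$ by $v\cdot\theta=\rho\sin\alpha$. Its prior density is proportional to $\cos^{d-2}\alpha$. On $\mathcal E_z$ we have $\alpha\ge\alpha_0$, where $\tan\alpha_0=\rho\sqrt z/d$.

Obtain $x$ from $\theta$ by lowering the latitude by $\beta=\sqrt z/(\mu\rho)$. Then $|h|\le\sqrt z/\mu$. On $\mathcal E_z\cap\mathcal G$, the exponent in (10) is therefore at most $z/\mu-\eta/(8\delta)+o(1)$.

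By (8), $\tan\alpha_0$ is bounded and $\beta/\tan\alpha_0=d/(\mu\rho^2)\to0$. Hence, for $\alpha\ge\alpha_0$,
$$\frac{\cos^{d-2}\alpha}{\cos^{d-2}(\alpha-\beta)}\le e^{-(d-2)\beta\tan(\alpha_0-\beta)}=e^{-z/\mu+o(1)} .$$
For each $y$, change variables from $\theta$ to $x$. With $\mathrm dx$ denoting the uniform probability on the sphere, we get
$$\Pr(\mathcal E_z\cap\mathcal G)\le e^{-\eta/(8\delta)+o(1)}\int\sum_y\ell_y(x)\mathcal Z(y,x)\,\mathrm dx=e^{-\eta/(8\delta)+o(1)} .$$
Thus $\limsup\Pr(\mathcal E)\le(C/\eta)e^{-\eta/(8\delta)}$. Let $\delta\downarrow0$. $\blacksquare$

*Proof of Theorem 1.* Fix $\epsilon\in(0,1/4)$ and let $n=\lfloor(1-2\epsilon)\mathsf V(\rho)\rfloor$. With $\theta$ uniform on the sphere, put $\Lambda=\log(\ell_y(\theta)/\ell_y(0))$. We first prove that, uniformly over deterministic policies,
$$\Pr(\Lambda>(1-\epsilon)L)\to0.\tag{11}$$
By passing to subsequences, we may assume that either $L/d^2\to\infty$ or $L\le\lambda d^2$.

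*Step 1. The case $L/d^2\to\infty$.* The compensator of $\Lambda$ is at most $nK(\rho)$, which is $(1-2\epsilon+o(1))L$ by (7). The martingale part has variance at most $Cn\rho^2=O(L)$. Chebyshev's inequality gives (11).

*Step 2. The case $L\le\lambda d^2$.* By (6), Lemmas 3 and 4 apply. Let $H_t$ be the matrix of Lemma 1(b) for $Q_t$. By Lemma 3 with $k=1$, the martingale part of $\Lambda$ has variance at most $C\,\mathsf E\sum_t|\theta|_{H_t}^2=O(L)$. It remains to show that the event
$$\sum_{t\le n}\mathsf{KL}(Q_t,\theta)>(1-\tfrac32\epsilon)L\tag{12}$$
has vanishing probability.

Fix a large integer $k$. Cut $\{1,\dots,n\}$ into $k$ blocks of nearly equal length, ending at $t_1,\dots,t_k$. Let $A_j$ be the sum of the $H_t$ in block $j$. Let $\Pi_j$ project onto the span of the $k$ leading eigenvectors of each of $A_1,\dots,A_j$. These projections increase with $j$ and have rank at most $k^2$. For $t$ in block $j$, put
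$$u_t=\Pi_j\theta,\qquad w_t=\theta-u_t,\qquad r_t=|u_t| .$$

The matrix $\sum_j(I-\Pi_j)A_j(I-\Pi_j)$ satisfies the hypotheses of Lemma 3. Markov's inequality and Lemma 4 show that, with probability at least $1-Ck^{-1/2}-o(1)$,
$$\sum_t|w_t|_{H_t}^2\le Lk^{-1/2},\qquad\Psi(|\Pi_j\theta|)\le\operatorname{tr}[(I-\Pi_j)G_{t_j}(\theta)]+n/k\quad\text{for all }j .$$
Work on this event. Then $r_t<\rho$ and $r_t\le Cr_*$, and Cauchy-Schwarz gives $\sum_t|w_t|_{H_t}\le Cnr_*k^{-1/4}$.

By (R), for each $t$ in block $j$ there is a template $Q_t'$ with
$$\mathsf{KL}(Q_t',r_t)=\mathsf{KL}(Q_t,u_t),\qquad J(Q_t',r_t)\ge\operatorname{tr}[(I-\Pi_j)\mathcal I(Q_t,u_t)] .$$
Use Lemma 1(b) to replace $\theta$ by $u_t$. Since the projections increase, and one block carries Fisher information at most $Cn/k$, we obtain
$$\Psi(r_t)\le\sum_{s<t}J(Q_s',r_s)+Cnk^{-1/4},\qquad\sum_t\mathsf{KL}(Q_t',r_t)\ge\sum_t\mathsf{KL}(Q_t,\theta)-CLk^{-1/4}.$$
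If (12) held, Lemma 2 would give $n\ge(1-\frac32\epsilon-Ck^{-1/4})\mathsf V(\rho)$, which is false for large $k$. So (12) has probability at most $Ck^{-1/2}+o(1)$. Letting $k\to\infty$ proves (11).

*Step 3. From (11) to the delay.* We follow [2]. Some $\kappa$ satisfies $\mathsf P_\infty(\mathsf T>\kappa)>0$ and
$$\mathsf P_\infty(\mathsf T\le\kappa+n\mid\mathsf T>\kappa)\le2n/\gamma ,$$
since otherwise a geometric bound gives $\mathsf E_\infty[\mathsf T]\le\gamma/2$. By (1) and (6), $n/\gamma\le CLe^{-L}$.

Given $\mathscr F_\kappa$ and all seeds, the policy after $\kappa$ is deterministic, so (11) applies. A change of measure on $\{\Lambda\le(1-\epsilon)L\}$ gives
$$\int\mathsf P_\kappa^\theta(\mathsf T\le\kappa+n\mid\mathsf T>\kappa)\,\mathrm d\theta\le CLe^{-\epsilon L}+o(1)\to0 .$$
By Markov's inequality, $\mathsf E_\kappa^\theta[\mathsf T-\kappa\mid\mathsf T>\kappa]\ge(1-o(1))n$ outside a set of $\theta$ of vanishing measure. This expectation is at most $\mathrm{WADD}_\theta(\mathsf T)$, and $\epsilon$ is arbitrary. $\blacksquare$

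## III. Proposed Method

The procedure follows a discretized solution of (3) while updating a monitored direction $a$. Lorden's criterion allows the pre-change data to leave it in a misleading state. Each stage therefore begins by checking its state against fresh samples.

We first assume $L\le\lambda d^2$, and remove this assumption in the proof of Theorem 2. Fix a small $\eta>0$ and set
$$n_0=\lceil\eta d\sqrt L/\rho_0^2\rceil,\qquad n_1=\lceil\eta n_0\rceil .$$
Constants $C$ do not depend on $\eta$.

**Schedule.** For a candidate magnitude $\varrho\in[\rho_0,\Gamma\rho_0]$, choose $R$ attaining (3) at $\varrho$ within a factor $1+\eta$. Start at $r_1=0$. At stage $j$, choose a template $Q_j$, with $k_j=\mathsf{KL}(Q_j,r_j)$ and $J_j=J(Q_j,r_j)$, such that
$$1-\frac{k_j}{K(R)}\le\begin{cases}(c(r_j,R)+\eta)J_j,&r_j<R,\\ \eta,&r_j\ge R.\end{cases}\tag{13}$$
Define $r_{j+1}$ by
$$\Psi_\varrho(r_{j+1})=\Psi_\varrho(r_j)+n_0J_j.\tag{14}$$
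The schedule ends at the first $N=N(\varrho)$ with $n_0\sum_{j\le N}k_j\ge(1+\eta)L$.

To bound $N$, multiply (13) by $n_0$ and sum over any initial segment of stages before $N$. The terms $c(r_j,R)n_0J_j$ form a left Riemann sum of a nonincreasing function with values in $[0,\pi/2]$. Its mesh is at most $2n_0\log M$, so it exceeds the integral in (3) by at most $Cn_0$. Hence
$$Nn_0\le(1+C\eta)\mathsf V(\varrho),\qquad N\le N_0:=\lceil C/\eta\rceil.\tag{15}$$
Since $k_1=0$, (13) forces $J_1\ge1/3$. Together with (14) and (15), this gives, for $j\le N+1$,
$$r_j\le Cr_*,\qquad\varrho^2-r_j^2\ge\rho_0^2/C,\qquad r_j\ge\sqrt\eta\,r_*/C\ \text{ if } j\ge2.\tag{16}$$

Nearby magnitudes have similar delays. If $|\varrho-\rho|\le3\eta\rho_0$, then by (16) the schedule for $\rho$ satisfies $\Psi_\varrho(r_j)\le(1+C\eta)\Psi_\rho(r_j)$. Apply Lemma 2 at magnitude $\varrho$ to this schedule, with each stage repeated $n_0$ times. The result is
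$$\mathsf V(\varrho)\le(1+C\eta)\mathsf V(\rho).\tag{17}$$

**Verification.** The state is $(\varrho,j,a)$, and its error is
$$\mathsf{err}=\max\big\{|a\cdot\theta-r_j|/r_*,\ \big||\theta|-\varrho\big|/\rho_0\big\}.$$
Estimate $a\cdot\theta$ by applying $\Phi^{-1}$ to the frequency of $\{a\cdot X_t>0\}$ in $n_1$ samples. Next draw $m=\lceil L^{1/8}\rceil$ independent uniform directions. Estimate the projection of $\theta$ on each in the same way, from $\lfloor n_1/m\rfloor$ samples. Let $\hat\rho^2$ be $d/m$ times the sum of the squared estimates. Substitution gives an estimate $\widehat{\mathsf{err}}$ from at most $2n_1$ samples.

After the change, the first estimate has error $O_P(n_1^{-1/2})=o_P(r_*)$. By Chebyshev's inequality and a union bound, the largest error among the other $m$ is $O_P(mn_1^{-1/2})=o_P(\rho_0/\sqrt d)$. The normalized sum of the true squared projections has mean $|\theta|^2$ and variance at most $2|\theta|^4/m$. Thus, uniformly over states and $\theta\in\Theta_1$,
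$$\hat\rho-|\theta|=o_P(\rho_0),\qquad\widehat{\mathsf{err}}-\mathsf{err}=o_P(1).\tag{18}$$

The algorithm uses tolerances $\delta_1<\dots<\delta_{N_0+1}=\eta$, which are specified after Lemma 6.

---

**Algorithm 1: Verify, Observe and Steer**

1. Start a run. Compute $\hat\rho$ and round it to the nearest point $\varrho$ of a grid of mesh at most $\rho_0/L$ in $[\rho_0,\Gamma\rho_0]$. Draw a uniform unit vector $a$.
2. For $j=1,\dots,N(\varrho)$:
   - **Verify.** If $\widehat{\mathsf{err}}>2\delta_j$, return to line 1.
   - **Observe.** For each of $n_0$ samples, draw a uniform $d\times M$ matrix $U_t$ with orthonormal columns in $a^\perp$, and record $B_t=Q_j(a\cdot X_t,U_t^\top X_t)$. With $p_b$ the symbol probabilities of $Q_j$, compute
   $$\Lambda_j=\sum_t\log\frac{p_{B_t}(r_j,0)}{p_{B_t}(0,0)} .$$
   If $\Lambda_j<n_0k_j-\eta L/N_0$, return to line 1.
   - **Steer.** Let $g_b=\nabla_z\log p_b(r_j,z)|_{z=0}$. Replace $a$ by the unit vector along
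   $$\tilde a=r_ja+\beta_jY,\qquad Y=\sum_tU_tg_{B_t},\qquad\beta_j=(\varrho^2-r_{j+1}^2)/d .$$
   Keep $a$ if $\tilde a=0$.
3. Raise the alarm.

---

**Lemma 5** (ARL). *For $L\ge\eta^{-4}$, Algorithm 1 satisfies $\mathsf E_\infty[\mathsf T]\ge de^L/\rho_0^2=\gamma$.*

*Proof.* Under $\mathsf P_\infty$ the runs are i.i.d. Given the past, $(a\cdot X_t,U_t^\top X_t)$ is standard Gaussian. The running product of the $e^{\Lambda_j}$ within a run is therefore a martingale with mean one. An alarm requires $\sum_j\Lambda_j\ge L$, so it has probability at most $e^{-L}$ in each run. Every run takes at least $n_1\ge d/\rho_0^2$ samples. $\blacksquare$

**Lemma 6** (One Stage). *For each $\delta'\in(0,1)$ there is $\delta\in(0,\delta')$, depending only on $\delta',\eta,\lambda,M,\Gamma$, with the following property. Suppose that $\mathsf{err}\le3\delta$ and that the Observe step uses post-change samples. Then, with probability tending to one uniformly, the test on $\Lambda_j$ is passed and the next state has $\mathsf{err}\le\delta'$.*

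*Proof.* Write $\theta=ra+w$ with $w\perp a$, and let $W=\varrho^2-r_j^2$. Then $|r-r_j|\le3\delta r_*$ and $|w|^2=W+O(\delta\rho_0^2)$. Given $U_t=U$, the symbol has law $p_b(r,z)$ with $z=U^\top w$. For a unit vector $v$ and $i\le4$, we have $\mathsf E|U^\top v|^i\le Cd^{-i/2}$.

Let $p_b$ and $\omega_b$ without arguments denote values at $(r_j,0)$. By Lemma 1(a),
$$p_b(r,z)=p_b(r,0)+p_b\,g_b\cdot z+E_b(z),$$
where
$$\omega_b^4|p_b(r,0)-p_b|\le C\delta r_*,\qquad\omega_b^4|E_b(z)|\le C(\delta r_*|z|+|z|^2).\tag{19}$$

*Step 1. Evidence.* The summand of $\Lambda_j$ for symbol $b$ is at most $C\omega_br_*$ in absolute value. By (8), (19) and $\mathsf Ez=0$, each summand has mean $k_j+O(\delta r_*^2)+o(r_*^2)$ and variance $O(r_*^2)$. Hence
$$\Lambda_j=n_0k_j+O(\delta L)+o_P(L).$$
For small $\delta$, the test is passed with probability tending to one.

*Step 2. Direction.* For $g\in\mathbb R^M$ we have $\mathsf E[Ug]=0$ and $\mathsf E[Ug\,(g\cdot U^\top w)]=|g|^2w/(d-1)$. Testing the remainder in (19) against an arbitrary unit vector gives
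$$\big|\mathsf E[Ug_B]-J_jw/d\big|\le(C\delta+o(1))\rho_0/d .$$
Similarly,
$$\mathsf E|Ug_B|^2=J_j+O(\delta)+o(1),\qquad\mathsf E|Ug_B|^4\le C,\qquad\|\operatorname{Cov}(Ug_B)\|_{\rm op}\le C/d .$$
The summands of $Y$ are i.i.d. So $|Y-\mathsf EY|^2$ has variance at most $C(n_0+n_0^2/d)=o(n_0^2)$, and the projection of $Y-\mathsf EY$ on any fixed unit vector is $O_P(\sqrt{n_0/d})$.

Now use $Y\perp a$, $\beta_j^2n_0\le Cr_*^2$ and $n_0\rho_0^2\le Cd^2$. Up to errors $O(\delta r_*^2)+o_P(r_*^2)$,
$$\tilde a\cdot\theta=r_j^2+\frac{\beta_jn_0J_jW}d,\qquad|\tilde a|^2=r_j^2+\beta_j^2n_0J_j\Big(1+\frac{n_0J_jW}{d^2}\Big).$$
By (14), $n_0J_j/d^2=1/(d\beta_j)-1/W$. Substitution shows that both right-hand sides equal $r_{j+1}^2$. By (16),
$$\tilde a\cdot\theta/|\tilde a|=r_{j+1}+O(\delta r_*/\sqrt\eta)+o_P(r_*).$$
The magnitude error does not change, so a small enough $\delta$ proves the claim. $\blacksquare$

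Starting from $\delta_{N_0+1}=\eta$, let $\delta_j$ be the value that Lemma 6 provides for $\delta'=\delta_{j+1}$.

**Theorem 2** (WADD). *Assume (1). There are procedures, depending only on $\gamma,d,\rho_0,\Gamma,M$, such that $\mathsf E_\infty[\mathsf T]\ge\gamma$ and, uniformly over $\theta\in\Theta_1$,*
$$\mathrm{WADD}_\theta(\mathsf T)\le(1+o(1))\,\mathsf V(|\theta|).$$
*Together with Theorem 1, this gives*
$$\inf_{\mathsf E_\infty[\mathsf T]\ge\gamma}\ \sup_{|\theta|=\rho}\mathrm{WADD}_\theta(\mathsf T)=(1+o(1))\,\mathsf V(\rho).$$

*Proof.* Assume $L\le\lambda d^2$ in Steps 1–3.

*Step 1. A run started after the change.* A uniform $a$ has $a\cdot\theta=O_P(\rho_0/\sqrt d)=o_P(r_*)$. By (18), the initial error is at most $\delta_1$ with probability tending to one. A state with error at most $\delta_j$ passes verification $j$ with probability tending to one, and Lemma 6 then applies. There are at most $N_0$ stages. By (15) and (17), the run raises the alarm within $(1+C\eta)\mathsf V(|\theta|)$ samples, with probability tending to one.

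*Step 2. An arbitrary history.* Consider any time at or after $\kappa$, and any history with no alarm. Within $n_0+2n_1\le C\eta\mathsf V(|\theta|)$ samples, the algorithm stops, starts a run, or starts some stage $j$. In the last case there are two possibilities.

- If $\mathsf{err}>3\delta_j$, then by (18) verification starts a new run with probability tending to one.
- If $\mathsf{err}\le3\delta_j$, verification either starts a new run or is passed. If it is passed, Lemma 6 and the argument of Step 1 show that the current run ends in an alarm with probability tending to one. Here $|\varrho-|\theta||\le3\eta\rho_0$, so (15) and (17) bound its length.

In all cases, the alarm occurs within $(1+C\eta)\mathsf V(|\theta|)$ samples with conditional probability $1-o(1)$, uniformly over the history and $\theta$.

*Step 3. Expectation.* Applying Step 2 to consecutive intervals gives a geometric bound on the delay. Thus $\mathrm{WADD}_\theta(\mathsf T)\le(1+C\eta+o(1))\mathsf V(|\theta|)$.

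*Step 4. General dimension.* Fix a small $\epsilon>0$ and let $d'=\max\{d,\lceil\epsilon\sqrt L\rceil\}$. Append $d'-d$ standard Gaussian coordinates generated from the seeds, and run the algorithm with parameters $(d',L)$. Then $L\le\epsilon^{-2}d'^2$, and Lemma 5 gives an ARL of at least $d'e^L/\rho_0^2\ge\gamma$. By (7), replacing $d$ by $d'$ increases $\mathsf V$ by a factor of at most $1+C\epsilon$, with $C$ independent of $\epsilon$. Choose $\eta$ small in terms of $\epsilon$, and let $\epsilon\to0$ slowly. $\blacksquare$

*Remark 1 (Testing).* The same proofs apply to testing $\theta=0$ against $|\theta|=\rho$ with adaptive $M$-level quantizers at level $e^{-L}$, for bounded $\rho$ and $L\to\infty$. With $(1-\epsilon)\mathsf V(\rho)$ samples, (11) forces the average power to zero. With $(1+\epsilon)\mathsf V(\rho)$ samples, a single run has power tending to one.

## IV. Examples

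### A. The Critical Dimension and the Value of Feedback

**Corollary 1.** *Assume (1).*

*(a) The minimax delay is asymptotic to $L/K(\rho)$ if and only if $d=o(\sqrt L)$.*

*(b) If the quantizers depend on the seeds but not on past symbols, then $\mathsf E_\infty[\mathsf T]\ge\gamma$ implies $\sup_{|\theta|=\rho}\mathrm{WADD}_\theta(\mathsf T)\ge dL/(C\rho^2)$ for large $L$.*

*Proof.* (a) Sufficiency is (7). Suppose that $d^2\ge\epsilon L$ along a subsequence. If $K(R)\le K(\rho)/2$, then $F(R)\ge2L/K(\rho)$. Otherwise, (5) and $K(\rho)\ge\rho^2/4$ give $F(R)\ge(1+\epsilon/(128\log M))L/K(\rho)$.

(b) Without feedback, $H_t$ is independent of the uniform $\theta$, so $\mathsf E|\theta|_{H_t}^2\le M\rho^2/d$. By Lemma 1(b), the mean of the compensator of $\Lambda$ and the variance of its martingale part are both at most $Cn\rho^2/d$. Take $n=\lfloor\epsilon dL/\rho^2\rfloor$ with $\epsilon$ a small constant. Then $\Pr(\Lambda>L/2)\le1/3$ and $n/\gamma\le Le^{-L}$. Step 3 of the proof of Theorem 1 gives a delay of at least $n/2$. $\blacksquare$

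The conclusion of [3], that learning the quantizer is free to first order, thus extends to Gaussian vectors exactly when $d=o(\sqrt L)$. By (6), feedback shortens the delay by a factor of at least $\min\{d,\sqrt L\}/C$.

### B. One Bit: A Closed Form

**Corollary 2.** *Assume (1) and $M=2$. If $\rho\to0$ or $d/\sqrt L\to\infty$, the minimax delay is*
$$(1+o(1))\,\frac{\pi}{\rho^2}\Big(L+d\sqrt{2L}\Big).$$

*Proof.* For one bit, the Neyman-Pearson lemma gives $|\nabla p_b|\le\phi(\Phi^{-1}(p_b))$. By (4), $\operatorname{tr}\mathcal I\le2/\pi$. Lemma 1(a) gives, uniformly over templates,
$$\mathsf{KL}(Q,r)=\tfrac12r^2\,\mathcal I_{00}(Q,re_0)+O(r^3)\le\frac{r^2}\pi\Big(1-\frac\pi2J(Q,r)+Cr\Big).$$
Together with the quantizer $\operatorname{sign}(x_0)$, this shows $K(R)=(1+O(R))R^2/\pi$.

Fix $\epsilon>0$. For small $R$ and $r\le(1-\epsilon)R$, it follows that
$$1-\frac{\mathsf{KL}(Q,r)}{K(R)}\ge1-(1-\epsilon)\Big(1-\frac\pi2J(Q,r)+CR\Big)\ge(1-\epsilon)\frac\pi2J(Q,r).$$
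So $(1-\epsilon)\pi/2\le c(r,R)\le\pi/2$ in this range. Put $F_0(R)=\pi L/R^2+\frac\pi2\Psi(R)$. For small $R$,
$$(1-C\epsilon)F_0((1-\epsilon)R)\le F(R)\le(1+\epsilon)F_0(R).$$
In the variable $s=R^2/(\rho^2-R^2)$, we have $F_0=\pi\rho^{-2}(L+L/s+d^2s/2)$. Its minimum is the stated value, attained at $s=\sqrt{2L}/d$.

This minimizer has $R^2\le C\rho^2\min\{1,\sqrt L/d\}\to0$. By (5) and (6), so does every $R$ with $F(R)\le2\mathsf V(\rho)$. Only small $R$ therefore matter, and the result follows. $\blacksquare$

In this regime the optimal schedule uses only signs. It spends about $\pi d\sqrt{L/2}/\rho^2$ samples on random directions, and then monitors the direction that it has learned.

### C. One Bit: Thresholds Are Not Optimal

If $\theta$ is known, a threshold on $\theta\cdot X_t$ maximizes the 1-bit divergence [17]. The natural vector version of [3] would therefore threshold adaptively chosen linear measurements. At the critical dimension this loses a constant factor.

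**Theorem 3** (Suboptimality of Thresholds). *Assume (1), let $M=2$, fix $\rho$, and let $d/\sqrt L$ converge to a finite positive limit. There is $\epsilon_0>0$, depending on $\rho$ and this limit, with the following property. For large $L$, every procedure that uses only half-space quantizers and has $\mathsf E_\infty[\mathsf T]\ge\gamma$ satisfies*
$$\sup_{|\theta|=\rho}\mathrm{WADD}_\theta(\mathsf T)\ge(1+\epsilon_0)\mathsf V(\rho).$$

*Proof.* Define $c^{\rm h}$, $F^{\rm h}$ and $\mathsf V^{\rm h}$ by restricting the infimum in $c$ to half-planes in $(x_0,x_1)$. Then $c\le c^{\rm h}\le\pi/2$, and construction (R) sends half-spaces to such half-planes. The proof of Theorem 1 therefore gives the lower bound $(1-o(1))\mathsf V^{\rm h}$. Both $\mathsf V/d^2$ and $\mathsf V^{\rm h}/d^2$ are continuous functions of $L/d^2$. It suffices to prove $\mathsf V<\mathsf V^{\rm h}$ for fixed parameters.

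*Step 1. Reduction to a pointwise inequality.* The function $K$ is continuous by Lemma 1(b). It is strictly increasing, because it is attained at a finite threshold and each threshold's divergence increases strictly with the shift.

Take a minimizing sequence $R_i\to R\in(0,\rho]$ for $F^{\rm h}$. For $r<R$, the numerators defining $c^{\rm h}(r,R_i)$ converge uniformly and stay away from zero. Thus $c^{\rm h}(r,R_i)\to c^{\rm h}(r,R)$, and Fatou's lemma gives $F^{\rm h}(R)\le\mathsf V^{\rm h}<\infty$.

Also $\mathsf V\le F(R)$. This holds even if $R=\rho$, because $c$ is nondecreasing in its second argument and $K$ is continuous. It remains to show that $c(r,R)<c^{\rm h}(r,R)$ for all $r<R$ close to $R$.

*Step 2. A curved boundary gives $c(r,R)<\pi/2$.* The divergence between Bernoulli laws with means $\Phi(u+R)$ and $\Phi(u)$ equals
$$\iint_{u<z'<z<u+R}\frac{\phi(z)\phi(z')}{\Phi(z')\Phi(-z')}\,\mathrm dz'\,\mathrm dz .$$
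By (4), the integrand is at most $\frac2\pi e^{-z^2/2+z'^2/4}\le\frac2\pi e^{(z-z')^2/2}$. Hence
$$\pi K(R)\le R^2e^{R^2/2}<e^{R^2}-1 .$$
So $s:=e^{r^2}-1>\pi K(R)$ for $r$ close to $R$.

Let $g(x_0)=e^{-rx_0+r^2/2}-1$. Under $\mathcal N(r,1)$ it has mean 0 and variance $s$. Under $\mathcal N(0,1)$ it has mean $s$. For the quantizer $\mathbf 1\{x_1+\tau g(x_0)>0\}$, expand $\mathsf E\Phi(\tau g)$ and $\mathsf E\phi(\tau g)$ as $\tau\to0$. This gives
$$\mathsf{KL}=\frac{\tau^2s^2}\pi+O(\tau^3),\qquad J=\frac2\pi(1-\tau^2s)+O(\tau^3).$$
Since $s>\pi K(R)$, the ratio defining $c$ is below $\pi/2$ for small $\tau>0$.

*Step 3. Improving a tilted half-plane.* If $c^{\rm h}(r,R)=\pi/2$, Step 2 finishes the proof. Otherwise, take a minimizing sequence of half-planes. The numerators are at least $1-K(r)/K(R)>0$, so $J$ stays away from zero and the offsets stay bounded. The infimum is thus attained, after a reflection, by a set $\{x_1>\alpha+\beta x_0\}$. Here $\beta\ne0$, since $\beta=0$ gives a ratio of at least $\pi/2$.

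This set is not a likelihood ratio test between the means $0$ and $re_0$. Its pair of probabilities $(p(0),p(re_0))$ is therefore interior to the set of attainable pairs. Among all tests with this pair, maximize $\partial p(re_0)/\partial x_1$. By the generalized Neyman-Pearson lemma [20, Thm. 3.6.1], a maximizer exists, and every maximizer is almost everywhere of the form
$$\mathbf 1\{x_1>\alpha'+\beta'e^{-rx_0}\}.$$
The tilted half-plane is not of this form. Some quantizer thus has the same $\mathsf{KL}$ and a strictly larger $J$, so $c(r,R)<c^{\rm h}(r,R)$. $\blacksquare$

## V. Conclusion and Discussion

Formula (3) gives the first-order minimax delay for an adaptively quantized Gaussian mean shift, under condition (1) and for any growth of the dimension. Learning the quantizer is free when $d\ll\sqrt L$ and dominates the delay when $d\gg\sqrt L$. At the transition, for a shift of fixed size, a curved 1-bit quantizer combines detection and learning better than any threshold.

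The results assume a known pre-change law, identity covariance, a fixed number of levels, and a bounded shift whose size is known within a constant factor. They give no rate of convergence, and we have not quantified the gap in Theorem 3. Two natural next steps are (i) to let the number of bits grow with $d$, and (ii) to treat sparse shifts or non-Gaussian families, where the rotational symmetry behind Lemma 4 is absent.
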